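\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\expect}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\script}[1]{\mathcal{#1}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Tradeoff Between Storage and Computation\\ in Dynamic Product Assembly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A plant buys $M$ raw materials, assembles them into products, and sets prices, while supply and demand conditions follow a finite stationary Markov chain. For given buffer sizes, dynamic programming maximizes time average profit in time exponential in $M$. We determine how much of this computation can be exchanged for storage. Let $n$ be the size of the plant's description, with quantities written in unary and all price options and demand outcomes listed. For any integer $F\geq 8$, we construct a policy that uses buffers $F$ times larger, earns within $\delta$ of the dynamic program, and runs in time $F^{O(M/F^2)}(nF/\delta)^{O(\log F)}$. For $F=M^{1/2+a}$ with fixed $a>0$, the time is polynomial in $n/\delta$. No condition on mixing times or on the shape of demand is needed. Under the randomized exponential time hypothesis, the exponent $M/F^2$ is optimal up to logarithmic factors for $F\leq\sqrt{M}/\log^4M$, even with i.i.d.\ states and fixed prices.
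\end{abstract}

\section{Introduction}

This paper studies the computation needed to run an assembly plant that has limited storage. The plant keeps $M$ types of raw materials in separate buffers and builds $K$ types of products from them. On each slot it observes the supply and demand conditions, buys materials, posts prices, and fills orders. With buffers of size $B$, the best time average profit is the value of a dynamic program over $(B+1)^M$ inventory vectors.

Neely and Huang \cite{nh} avoid this state space. For i.i.d.\ conditions, their Lyapunov policy comes within $\epsilon$ of the infinite buffer optimum using buffers of size $O(1/\epsilon)$. They point out that this buffer size need not be the best possible, and that a dynamic program, if it could be solved, might earn as much with less storage. This raises a basic question: how much extra storage does it take to match the dynamic program without solving it?

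We answer this question up to logarithmic factors in the exponent of the running time, for plants whose price options and demand outcomes are listed explicitly. \emph{Multiplying the buffers by $F$ reduces the effective dimension of the problem from $M$ to $M/F^2$.} There are two results.

First, for every such plant driven by a finite stationary Markov chain, every vector of buffer sizes, and every $F\geq8$, we give a policy that uses $F$ times the storage and earns within $\delta$ of the dynamic program (Theorem \ref{thm:main}). Its running time is $F^{O(M/F^2)}(nF/\delta)^{O(\log F)}$, where $n$ is the size of the plant. The time is polynomial in $n/\delta$ when $F=M^{1/2+a}$ for fixed $a>0$. The storage factor does not depend on $\delta$, on the number of products, or on the mixing time of the chain.

Second, under the randomized exponential time hypothesis, the exponent $M/F^2$ cannot be reduced by more than a polylogarithmic factor for $F\leq\sqrt M/\log^4M$ (Theorem \ref{thm:lower}). Together, the two results show that the storage factor needed for polynomial time control is $M^{1/2\pm o(1)}$.

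The size $n$ counts quantities in unary, and it counts every combination of a state, a price vector, and a demand outcome. It does not count inventory vectors. It is polynomial in $K$ in the common model where customers arrive one at a time. It is exponential in $K$ if all products are independently priced, or have independent random demands, on the same slot. The policy of \cite{nh} needs no such list. Our results concern the dimension of the \emph{inventory}.

The algorithm rests on a geometric fact. Add to the inventory a random offset whose range is of order $F$ times the buffer size, and consider the \emph{square root} of the resulting probability mass function. This is a unit vector with one tensor factor per material. Moving a material across its whole buffer turns its factor through an angle of only $O(1/F)$. As a result, the vectors of all inventory levels lie close to one subspace, whose dimension is roughly exponential in $M/F^2$. We write the balance equations of the dynamic program for positive semidefinite matrices on this subspace. The diagonals of any approximate solution define a policy for the larger buffers.

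Earlier work on the buffer size of Lyapunov policies \cite{neely-energy,hn-lagrange,hn-processing} gives its order of growth in $1/\epsilon$, with constants that depend on the system. For assemble-to-order systems, structural results appear in \cite{benjaafar} and asymptotically optimal policies in \cite{plambeck,reiman}. Recent work develops diffusion-based policies for processing networks \cite{ata} and finite storage guarantees relative to an unlimited storage benchmark \cite{cohen}. Approximation schemes are known for dynamic programs with a scalar state \cite{halman}, while exact control of general queueing networks is EXP-complete \cite{pt}. We know of no earlier tradeoff between running time and storage relative to the finite buffer optimum. Comparing against an optimum that has fewer resources is an idea from competitive analysis \cite{sleator}.

The closest algorithms are those of approximate linear programming \cite{dfvr}, and especially \cite{abm}, which restricts occupation measures to a low-dimensional subspace. Their guarantees depend on the quality of the chosen subspace. Here the extra storage makes one explicit subspace sufficient for every plant. Moment relaxations of occupation measures are used in \cite{bpt,lasserre}, and positive semidefinite models of densities in \cite{rudi}. The use of square roots to make the cost of a shift quadratic comes from \cite{raz,korw}, and our subspace is a hyperbolic cross \cite{dtu}. The lower bound draws on dense constraint systems and their subsampling \cite{aim,ggr}, on Umans' use of dispersers for monotone minimization problems \cite{umans} (see \cite{glrz} for recent work on such problems), and on a Hadamard embedding as in \cite{cnn}.

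Section \ref{sec:model} describes the plant. Section \ref{sec:char} bounds the finite buffer profit by a semidefinite program, and Section \ref{sec:alg} turns a solution of that program into a policy. Section \ref{sec:lower} proves the lower bound.

\section{System Model}\label{sec:model}

We follow \cite{nh}, including its extension to demands that depend on the whole price vector. Let $Q_m(t)$ be the number of units of material $m$ held at the start of slot $t\in\{0,1,\ldots\}$. One unit of product $k$ uses an integer number $\beta_{mk}\geq0$ of units of material $m$ and has assembly cost $\alpha_k\geq0$.

\subsection{Supply, Pricing, and Demand}

Supply and demand conditions are described by a state $S(t)$. This is a stationary Markov chain on a finite set $\script S$, with known transition probabilities and marginal distribution $\pi$. It is not affected by the plant or by realized demands. It may be periodic or mix arbitrarily slowly.

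After seeing $S(t)=s$, the plant chooses an integer purchase vector $\bv A(t)$ with
\begin{equation}\label{eq:buy}
0\leq A_m(t)\leq \bar A_m(s)\quad\forall m,\qquad \sum_m x_m(s)A_m(t)\leq c_{max},
\end{equation}
where $x_m(s)\geq0$ is the unit cost. The budget constraint may be absent. If it is present, we take the costs to be integers.

The plant also chooses a \emph{posting} $p$ from a finite nonempty menu $\script P(s)$. A posting specifies the products on offer and their prices $p_k\geq 0$. An integer demand vector $\bv D(t)$ is then drawn from a known distribution with finite support that depends only on $(s,p)$. This distribution is arbitrary. Having seen $\bv D(t)$, the plant chooses integer sales $\tilde{\bv D}(t)$ with
\[
0\leq \tilde D_k(t)\leq D_k(t)\quad\forall k,\qquad \sum_k\beta_{mk}\tilde D_k(t)\leq Q_m(t)\quad\forall m.
\]
The inventory update and the profit of the slot are
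\begin{align*}
Q_m(t+1)&=Q_m(t)-\sum_k\beta_{mk}\tilde D_k(t)+A_m(t),\\
\phi(t)&=\sum_k(p_k-\alpha_k)\tilde D_k(t)-\sum_m x_m(S(t))A_m(t).
\end{align*}

\subsection{The Finite Buffer Profit Objective}

Let $\bv B=(B_1,\ldots,B_M)$ be a vector of positive integers. A causal, possibly randomized policy is \emph{$\bv B$-feasible} if $\bv Q(t)\leq\bv B$ holds entrywise on every slot. Define
\[
\phi^{DP}(\bv B)=\sup\ \limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}\expect{\phi(\tau)},
\]
where the supremum is over all initial inventories and all $\bv B$-feasible policies. We seek an $F\bv B$-feasible policy that earns at least $\phi^{DP}(\bv B)-\delta$, for a given $\delta\in(0,1)$.

All data are rational. The \emph{size} $n$ is the sum of the following: the bit length of the data; $M$ and $K$; the number of triples $(s,p,\bv D)$ in which $\bv D$ has positive probability under $(s,p)$; and the largest of the numbers $B_m$, $\beta_{mk}$, $\alpha_k$, $\bar A_m(s)$, $x_m(s)$, $c_{max}$, $p_k$, $D_k$. Any number of products with a fixed price and a demand determined by the state can be active on one slot without adding triples.

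\section{Characterizing Finite Buffer Profit}\label{sec:char}

Throughout Sections \ref{sec:char} and \ref{sec:alg}, fix $\bv B$, $\delta$, an integer $F\geq8$, and a parameter $a\in(0,1]$.

\subsection{Dividing a Slot into Steps}

We describe one slot as a walk of $J=M+1+K$ steps through a layered graph. Each node $v$ has a set $\script E(v)$ of \emph{moves}. A move $e$ shifts the inventory by $\bv\xi_e\in\mathbb Z^M$, earns a reward $r_e$, and leads to node $v'$ with probability $P(e,v')$.
\begin{enumerate}
\item There are $M$ \emph{purchase steps}. A node records the state $s$, the material $m$, and the amount spent so far (if there is a budget). A move buys $j\leq\min[\bar A_m(s),B_m]$ units within the budget. It adds $j$ to coordinate $m$ and earns $-jx_m(s)$. The first purchase node of state $s$ is called $v_s$, and these nodes form layer $0$.
\item There is one \emph{pricing step}, whose node records $s$. A move is a posting $p$, with zero shift and zero reward. The next node is determined by the random demand.
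\item There are $K$ \emph{delivery steps}. A node records $(s,p,\bv D,k)$. A move sells $j\leq D_k$ units of product $k$. It subtracts $j\beta_{mk}$ from each coordinate $m$ and earns $j(p_k-\alpha_k)$. The last step leads to $v_{s'}$, where $s'$ is the next state of the chain.
\end{enumerate}
The graph has size polynomial in $n$. Every node has a move with zero shift and zero reward; we fix one and call it \emph{idle}. Let $r_{max}=\max[1,\max_e|r_e|]$ and $\script Z=\prod_m\{0,\ldots,2B_m\}$.

\begin{lem}[Balance Equations]\label{lem:balance}
Let a $\bv B$-feasible policy have $\limsup$ time average expected profit $\bar\phi$. Then there are numbers $\omega(e,\bv z)\geq0$ with total sum $J$, which vanish unless $\bv z$ and $\bv z+\bv\xi_e$ are in $\script Z$, such that
\begin{gather}
\sum_{e\in\script E(v)}\omega(e,\bv z)=\sum_eP(e,v)\,\omega(e,\bv z-\bv\xi_e)\quad\forall v,\bv z,\label{eq:bal1}\\
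\sum_{e\in\script E(v_s)}\sum_{\bv z}\omega(e,\bv z)=\pi(s)\quad\forall s,\qquad\qquad \sum_{e,\bv z}r_e\,\omega(e,\bv z)=\bar\phi.\label{eq:bal2}
\end{gather}
\end{lem}

\begin{proof}
We have $A_m(t)\leq Q_m(t+1)\leq B_m$, so the decisions of the policy define a walk in the graph. Let $\bv z$ be $\bv Q(t)$ plus the shifts made so far on slot $t$. It rises to at most $2\bv B$ during the purchase steps and then falls to $\bv Q(t+1)\geq\bv 0$. Thus it stays in $\script Z$. Given the current move $e$ and the current $\bv z$, the next node has distribution $P(e,\cdot)$.

Take the expected number of times that move $e$ is made at $\bv z$ in the first $t$ slots, and divide by $t$. These frequencies satisfy (\ref{eq:bal1}) up to an error of at most $1/t$. Pass to a subsequence on which they converge and the average profit tends to $\bar\phi$.
\end{proof}

\subsection{A Small Subspace}

Let $W_m=\lfloor(F-3)/2\rfloor B_m$, so that $W_m\geq FB_m/4$. Let $w_m$ be the unit vector in $\ell^2(\mathbb Z)$ proportional to the tent function
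\[
i\mapsto\max\big[W_m-|i-W_m-B_m|,\,0\big].
\]
For $\bv z\in\script Z$, define a unit vector in $\ell^2(\mathbb Z^M)$ by
\[
\psi_{\bv z}(\bv q)=\prod_{m=1}^Mw_m(q_m-z_m).
\]
Since $3B_m+2W_m\leq FB_m$, each $\psi_{\bv z}$ is supported on the box
\[
\script B=\prod_{m=1}^M\{B_m,\ldots,FB_m\}.
\]

\begin{lem}[Subspace]\label{lem:subspace}
For every $\eta\in(0,1)$ there is a subspace $\script H$ of functions supported on $\script B$, with orthogonal projection $\Pi$, such that $\|\psi_{\bv z}-\Pi\psi_{\bv z}\|\leq\eta$ for all $\bv z\in\script Z$ and
\[
\dim\script H\leq\big(e^{M/F^{2-a}}\cdot 2/\eta\big)^{O(1/a)}.
\]
It has an explicit orthonormal basis whose elements are products $\prod_m u_{m,\kappa_m}(q_m)$, where the functions $u_{m,0},u_{m,1},\ldots$ are orthonormal for each $m$.
\end{lem}

\begin{proof}
See Appendix A.
\end{proof}

\subsection{A Semidefinite Program}

Set
\begin{equation}\label{eq:params}
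T=\Big\lceil\frac{4r_{max}F\sum_mB_m}{\delta}\Big\rceil,\qquad \Lambda=2JTr_{max},\qquad \eta=\frac{\delta}{32J\Lambda},
\end{equation}
and take $\script H$ from Lemma \ref{lem:subspace}. Let $U_e$ be the translation $(U_eg)(\bv q)=g(\bv q-\bv\xi_e)$, and let $\|\cdot\|_{*}$ denote the trace norm. For a family $\rho=(\rho_e)$ of finite rank symmetric operators on $\ell^2(\mathbb Z^M)$, one for each move, define
\begin{align*}
R(\rho)&=\sum_er_e\tr\rho_e,\\
E_1(\rho)&=\sum_v\Big\|\sum_{e\in\script E(v)}\rho_e-\sum_eP(e,v)\,U_e\rho_eU_e^{\sf T}\Big\|_*,\\
E_2(\rho)&=\sum_s\Big|\pi(s)-\sum_{e\in\script E(v_s)}\tr\rho_e\Big|.
\end{align*}
The first is a reward, and the other two measure failure of the balance equations. Consider the problem:
\begin{equation}\label{eq:sdp}
\begin{array}{ll}
\text{Maximize:}&\Psi(\rho)=R(\rho)-\Lambda\big(E_1(\rho)+E_2(\rho)\big)\\[3pt]
\text{Subject to:}&\rho_e=\Pi\rho_e\Pi\succeq0\ \ \forall e,\qquad\sum_e\tr\rho_e\leq J.
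\end{array}
\end{equation}
The objective is concave, and each variable is a matrix of order $\dim\script H$.

\begin{thm}[Bound on Finite Buffer Profit]\label{thm:sdp}
The optimal value of (\ref{eq:sdp}) is at least $\phi^{DP}(\bv B)-\delta/4$.
\end{thm}

\begin{proof}
Take any $\bv B$-feasible policy and its numbers $\omega$ from Lemma \ref{lem:balance}. Put
\[
\rho^\circ_e=\sum_{\bv z}\omega(e,\bv z)\,\psi_{\bv z}\psi_{\bv z}^{\sf T}.
\]
Because $U_e\psi_{\bv z}=\psi_{\bv z+\bv\xi_e}$, equations (\ref{eq:bal1})--(\ref{eq:bal2}) give $E_1(\rho^\circ)=E_2(\rho^\circ)=0$ and $R(\rho^\circ)=\bar\phi$.

The family $\rho_e=\Pi\rho_e^\circ\Pi$ is feasible for (\ref{eq:sdp}). For vectors $g,g'$ of norm at most one, $\|gg^{\sf T}-g'g'^{\sf T}\|_*\leq2\|g-g'\|$. Hence $\sum_e\|\rho_e-\rho_e^\circ\|_*\leq2\eta J$. With respect to this sum of norms, $R$ is $r_{max}$-Lipschitz, $E_1$ is $2$-Lipschitz, and $E_2$ is $1$-Lipschitz. Therefore
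\[
\Psi(\rho)\geq\bar\phi-2\eta J(r_{max}+3\Lambda)\geq\bar\phi-8\eta J\Lambda=\bar\phi-\delta/4.\qedhere
\]
\end{proof}

\section{A Smoothed Purchasing and Pricing Algorithm}\label{sec:alg}

A feasible point of (\ref{eq:sdp}) need not correspond to any policy for the buffers $\bv B$. We show that it always yields a policy for the buffers $F\bv B$.

\subsection{The Virtual Plant and the Algorithm}

Given a feasible $\rho$, take its diagonals in the standard basis of $\ell^2(\mathbb Z^M)$:
\[
f_e(\bv q)=\rho_e(\bv q,\bv q),\qquad f(v,\bv q)=\sum_{e\in\script E(v)}f_e(\bv q).
\]
Each $f_e$ is non-negative, is supported on $\script B$, and sums to $\tr\rho_e$.

The controller keeps a \emph{virtual inventory} $\bv q\in\script B$. A \emph{virtual step} at node $v$ draws a move $e\in\script E(v)$ with probability $f_e(\bv q)/f(v,\bv q)$. If $f(v,\bv q)=0$, or if $\bv q+\bv\xi_e\notin\script B$, it uses the idle move instead. It then adds the shift of the move to $\bv q$. Time is divided into frames of $T$ slots.

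\medskip\noindent
\emph{\underline{Smoothed Purchasing and Pricing Algorithm (SPP)}:} Compute a feasible $\rho$ whose value is within $\delta/4$ of the optimum of (\ref{eq:sdp}). Then do the following on each slot $t$.
\begin{enumerate}
\item \emph{Reset:} If $t$ begins a frame, draw a new $\bv q$ with probability proportional to $f(v_{S(t)},\bv q)$. If this function is identically zero, set $\bv q=\bv B$.
\item \emph{Purchasing:} Make the $M$ virtual purchase steps. Let $\bv A'$ be the amounts they buy and $\bv q$ the virtual inventory before them. The real plant buys
\begin{equation}\label{eq:realbuy}
A_m(t)=\min\big[A_m',\ (q_m+A_m'-Q_m(t))^+\big].
\end{equation}
\item \emph{Pricing:} Make the virtual pricing step and use the chosen posting in the real plant. The real demand $\bv D(t)$ determines the next node.
\item \emph{Delivery:} Make the $K$ virtual delivery steps. For each unit they sell, taken in order, sell one real unit if its materials are on hand. Otherwise skip that unit.
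\end{enumerate}
Since $\bv A(t)\leq\bv A'$ and costs are non-negative, the purchases satisfy (\ref{eq:buy}).

\subsection{Deterministic Queue Bounds}

\begin{lem}[Tracking]\label{lem:track}
If $\bv Q(0)\leq F\bv B$, then $\bv Q(t)\leq F\bv B$ for all $t$. On every sample path, the real profit of a frame is at least its total virtual reward minus $\delta T/4$.
\end{lem}

\begin{proof}
The virtual inventory after purchasing is in $\script B$. So (\ref{eq:realbuy}) gives
\[
Q_m(t+1)\leq Q_m(t)+A_m(t)\leq\max[Q_m(t),\,q_m+A_m']\leq FB_m.
\]

At any point in a slot, define the \emph{shortfall} of material $m$ as the positive part of the virtual inventory minus the real material that is on hand or on order. At the start of a frame, the shortfalls sum to at most $F\sum_mB_m$. Purchasing leaves them unchanged: if $Q_m(t)\leq q_m$ then $A_m(t)=A_m'$, and otherwise the shortfall is zero both before and after. A unit sold in both plants also leaves them unchanged.

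Now suppose a unit of product $k$ is skipped. No shortfall increases. Some material $m$ has at most $\beta_{mk}-1$ units on hand, and at most $B_m$ units on order. The virtual inventory never falls below $B_m$, so just before this unit it is at least $B_m+\beta_{mk}$. Hence the shortfall of $m$ is at least one, and the skipped unit reduces it by at least one.

Thus at most $F\sum_mB_m$ units are skipped in a frame. Each loses at most $r_{max}$, and real purchases cost no more than virtual ones. The claim follows from (\ref{eq:params}).
\end{proof}

\subsection{Profit of the Virtual Plant}

\begin{lem}[Virtual Reward]\label{lem:virtual}
On every slot, the expected virtual reward is at least $\Psi(\rho)$.
\end{lem}

\begin{proof}
Write $E_1,E_2$ for $E_1(\rho),E_2(\rho)$. Within a frame, the pair $(v,\bv q)$ is a Markov chain. Call its one-step kernel $\mathsf K$. Define
\[
\tilde f(v,\bv q)=\sum_eP(e,v)f_e(\bv q-\bv\xi_e)\qquad\text{for all }\bv q\in\mathbb Z^M.
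\]
The $\ell^1$ norm of the diagonal of an operator is at most its trace norm, so $\|\tilde f-f\|_1\leq E_1$.

Let $\theta$ be the mass of $\tilde f$ outside $\script B$. This is the mass of the moves that get replaced by idle moves. The measure $f\mathsf K$ is the restriction of $\tilde f$ to $\script B$, plus a measure of mass $\theta$. Since $f$ vanishes outside $\script B$,
\[
\theta\leq E_1,\qquad\|f\mathsf K-f\|_1\leq\|\tilde f-f\|_1\leq E_1.
\]
Let $f^j$ be the restriction of $f$ to layer $j$, with $f^J=f^0$. The kernel maps each layer into the next, so $\sum_{j=0}^{J-1}\|f^j\mathsf K-f^{j+1}\|_1\leq E_1$.

At the start of a frame the state has distribution $\pi$. So after the reset, the distribution of $(v,\bv q)$ is at $\ell^1$ distance $E_2$ from $f^0$. A Markov kernel does not increase $\ell^1$ distances. Hence, before step $j$ of slot $i$ of the frame, where $0\leq i<T$, the distribution of $(v,\bv q)$ is within
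\[
E_2+(i+1)E_1\leq T(E_1+E_2)
\]
of $f^j$. The mean one-step reward, summed against $f$, is at least $R(\rho)-r_{max}\theta$. The expected reward of the $J$ steps of the slot is therefore at least
\[
R(\rho)-r_{max}E_1-JTr_{max}(E_1+E_2)\geq R(\rho)-\Lambda(E_1+E_2).\qedhere
\]
\end{proof}

The proof never requires the chain to approach steady state within a frame. This is why no mixing time appears.

\subsection{Performance Analysis of SPP}

\begin{thm}[Performance of SPP]\label{thm:main}
Consider any plant of Section \ref{sec:model}, of size $n$. Let $F\geq8$ be an integer, $a\in(0,1]$, $\delta\in(0,1)$, and $\bv Q(0)\leq F\bv B$. Then under SPP:

(a) $Q_m(t)\leq FB_m$ for all $m$ and $t$.

(b) For every positive multiple $t$ of the frame length $T=(nF/\delta)^{O(1)}$,
\[
\frac1t\sum_{\tau=0}^{t-1}\expect{\phi(\tau)}\geq\Psi(\rho)-\frac\delta2\geq\phi^{DP}(\bv B)-\delta.
\]

(c) Computing $\rho$, and making the decisions of one frame, each take time
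\[
\big(e^{M/F^{2-a}}\cdot nF/\delta\big)^{O(1/a)},
\]
where the implied constant is absolute. The choice $a=1/\log_2F$ gives time
\[
F^{O(M/F^2)}\,(nF/\delta)^{O(\log F)}.
\]
\end{thm}

\begin{proof}
Part (a) is in Lemma \ref{lem:track}. Lemmas \ref{lem:track} and \ref{lem:virtual} give average profit at least $\Psi(\rho)-\delta/4$, and we allow a further $\delta/4$ for finite precision. Theorem \ref{thm:sdp} and the choice of $\rho$ give $\Psi(\rho)\geq\phi^{DP}(\bv B)-\delta/2$. This proves (b).

Appendix B shows that all computations, to the required precision, take time polynomial in $\dim\script H$, $n$, $F$, and $1/\delta$. Since $1/\eta=(nF/\delta)^{O(1)}$, part (c) follows from Lemma \ref{lem:subspace}.
\end{proof}

The next corollary addresses the buffer size question of \cite{nh} one plant at a time.

\begin{cor}[Near-Minimal Buffers in Polynomial Time]\label{cor:poly}
Fix $\gamma\in(0,1/2]$. Given a target profit $\phi^*$, let $B^*$ be the least common buffer size at which the dynamic program earns $\phi^*$, and assume it is finite. Then a policy that earns at least $\phi^*-\delta$ with buffers of size $\max[8,\lceil M^{1/2+\gamma}\rceil]B^*$ can be found in time $(nB^*/\delta)^{O(1/\gamma)}$.
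\end{cor}

\begin{proof}
Take $F=\max[8,\lceil M^{1/2+\gamma}\rceil]$ and $a=2\gamma$, so that $F^{2-a}\geq M$. Solve (\ref{eq:sdp}) for common buffer sizes $1,2,\ldots$, and stop when $\Psi(\rho)\geq\phi^*-\delta/2$. By Theorem \ref{thm:main}(b), this happens no later than $B^*$, and SPP then earns at least $\phi^*-\delta$.
\end{proof}

\subsection{Extension to Estimated Probabilities}

The probabilities enter SPP only through $E_1$ and $E_2$. Suppose the possible outcomes are known, but $\pi$ and each distribution $P(e,\cdot)$ are replaced by estimates with $\ell^1$ error at most $\eta$. Then $E_1+E_2$ changes by at most $(J+1)\eta$ at every feasible point. Solving the estimated problem therefore loses at most an additional $2\Lambda(J+1)\eta\leq\delta/8$ in profit. Inverse polynomial accuracy in the probabilities is enough.

\section{A Matching Lower Bound}\label{sec:lower}

The \emph{randomized exponential time hypothesis} (rETH) states that, for some $c>0$, no bounded-error algorithm decides 3-SAT in time $O(2^{cN})$, where $N$ is the number of variables. By the sparsification lemma \cite{ipz}, it rules out time $2^{o(N)}$ also when $N$ is the number of clauses.

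A \emph{controller with storage factor $F(M)$} is a randomized algorithm of the following kind. Given a plant, $\bv B$, and $\delta$, it fixes a horizon and operates the plant for that many slots from empty buffers. It keeps $\bv Q(t)\leq F(M)\bv B$ and earns expected average profit at least $\phi^{DP}(\bv B)-\delta$. Its running time is the total over the horizon. SPP, run for one frame, is such a controller.

\begin{thm}[Necessity of the Exponent]\label{thm:lower}
Assume rETH. There is an absolute constant $c$ with the following property. Let $F(M)$ be a positive integer function, computable in time polynomial in $M$, that is non-decreasing and at most $\sqrt M/\log^4M$ for large $M$. Put $\Delta=M/F(M)^2$. Then no controller with storage factor $F(M)$ runs in time
\begin{equation}\label{eq:lowertime}
\exp\big(\Delta/\log^c\Delta\big)\cdot(n/\delta)^{O(\log M)}.
\end{equation}
This remains true for plants with i.i.d.\ states, constant free supply, and equal buffers that also satisfy either one of the following conditions.

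(a) Each product has one price, the state determines the demand, and $\delta=1/4$.

(b) All $\beta_{mk}$ and $\bar A_m(s)$ are $O(\log^2M)$, while $B_m\geq M^{c'}$ for any fixed $c'$, and $\delta\geq M^{-O(1)}$. Here demand is random and depends on the posting.
\end{thm}

Part (a) shows that the difficulty arises without any pricing. Part (b) shows that, with pricing, it persists when buffers are far larger than the amounts used by a product or supplied on a slot. In both parts the number of products is superpolynomial in $M$, which is accounted for by the factor $n$ in (\ref{eq:lowertime}).

\subsection{Labels and Lists}

We need three combinatorial lemmas, proved in Appendix C. The first is a form of the PCP theorem.

\begin{lem}[Groups]\label{lem:groups}
There are constants $g\in(0,1)$ and $c_1$ such that a 3-CNF formula with $N$ clauses can be converted in time $2^{o(N)}$ into the following system. There are $V$ left groups and $V$ right groups. Each group has its own nonempty set of at most $2^\ell$ labels, and certain pairs of a left label and a right label \emph{conflict}. Here $V$ and $\ell$ are $\Theta(\sqrt{N_1})$ for some $N\leq N_1\leq N\log^{c_1}N$.

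If the formula is satisfiable, one can choose a label for every group with no conflicts. If not, every such choice has at least $gV^2$ conflicting pairs.
\end{lem}

Put $\epsilon=g/4$. The state of our plant is a \emph{sample}, consisting of $\nu$ left groups and $\nu$ right groups drawn independently and uniformly. A \emph{solution} of a sample gives a label to each of its $2\nu$ entries so that no left label conflicts with a right label. Given a list of labels, a solution is \emph{cheap} if at most $\epsilon\nu$ of its entries have labels outside the list.

\begin{lem}[Short Lists]\label{lem:lists}
Suppose the formula is unsatisfiable. For any fixed list of at most $L$ labels, a random sample has a cheap solution with probability at most
\[
\eta_0=L^{\lceil\epsilon^{-1}\ln(2L)\rceil}\,e^{-g^2\nu/8}.
\]
\end{lem}

\begin{lem}[Random Code]\label{lem:code}
Let $d=2\ell$, and let $C:\{0,1\}^\ell\to\{1,\ldots,h\}^d$ be a uniformly random map. With probability at least $1-2^{-h\ell}$ the following holds. For all sets $I_1,\ldots,I_d$ of size at most $h/16$, fewer than $3h$ words $\lambda$ satisfy $C(\lambda)_j\in I_j$ for at least $d/2$ indices $j$.
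\end{lem}

\subsection{Encoding Labels in the Inventory}

Let $\epsilon_1=\epsilon/40$, let $C_0$ be a large constant, and assume $N$ is large. Choose the least $M$, beyond the point where the conditions on $F$ begin to hold, such that $M/F(M)^2\geq C_0N_1$. Write $F=F(M)$. Minimality and the conditions on $F$ give
\begin{equation}\label{eq:M}
\Delta=\Theta(N_1),\qquad\log M=O(N_1^{1/8}).
\end{equation}
Let $h$ be the least power of two with $h\geq64F^2/\epsilon_1^2$. Let $H$ be an $h\times h$ Hadamard matrix, so that its entries are $\pm1$ and $H^{\sf T}H=hI$.

For each group $u$ and each $j\in\{1,\ldots,d\}$, create a \emph{block} of $2h$ materials, named $(r,+)$ and $(r,-)$ for $1\leq r\leq h$. This gives $M_1=4Vdh$ \emph{ordinary} materials. Since $Vd=O(N_1)$, we have $M_1<M$ when $C_0$ is large. Any of the $M$ materials not mentioned below are never supplied or used.

In each block, define $h$ real \emph{coordinates} by
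\[
\bv\chi=H^{-1}\big(Q_{(r,-)}-Q_{(r,+)}\big)_{r=1}^h.
\]
The \emph{kit} $(i,\pm)$ of a block consists of one unit of material $(r,\pm H_{ri})$ for every $r$. We use three facts, each immediate from the definition.
\begin{itemize}
\item Consuming kit $(i,\pm)$ changes $\chi_i$ by $\pm1$ and no other coordinate.
\item Adding or removing equal amounts of $(r,+)$ and $(r,-)$ does not change $\bv\chi$.
\item Adding or removing one unit of one material changes $\bv\chi$ by a vector of $\ell^1$ norm one.
\end{itemize}

Identify the labels of each group with distinct words of $\{0,1\}^\ell$, and draw $C$ as in Lemma \ref{lem:code}. Label $\lambda$ of group $u$ \emph{owns} coordinate $C(\lambda)_j$ of block $(u,j)$, for each $j$. A solution thus owns $2\nu d$ coordinates, counted with multiplicity, and at most $\nu$ of them lie in any one block.

Take $L=6Vh\leq M$ and $\nu=\lceil C_1\log^2M\rceil$, with the constant $C_1$ large enough that
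\begin{equation}\label{eq:eta0}
\eta_0\leq\frac1{8F(2\nu d+1)}.
\end{equation}
By (\ref{eq:M}), $\nu=O(N_1^{1/4})$, so $\nu\leq V$. Choose an integer $b$ with $2F\nu d/\epsilon_1\leq b\leq M^{O(1)}$, and give every buffer the size $2b$. For part (b), also take $b\geq M^{c'}$.

Call a coordinate \emph{loaded} if $|\chi_i|\geq\epsilon_1b$. List a label if at least half of the coordinates it owns are loaded. From now on, ``loaded'' and ``cheap'' refer to the inventory at the start of the current slot.

\begin{lem}[Few Loaded Coordinates]\label{lem:loaded}
Suppose the formula is unsatisfiable, $C$ has the property in Lemma \ref{lem:code}, and the policy is $F\bv B$-feasible. Then on each slot, the sample has a cheap solution with probability at most $\eta_0$. Every solution that is not cheap owns more than $\epsilon\nu d/2$ unloaded coordinates, counted with multiplicity.
\end{lem}

\begin{proof}
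In each block, $H\bv\chi$ has entries of magnitude at most $2Fb$. Hence $\|\bv\chi\|_2^2=\|H\bv\chi\|_2^2/h\leq4F^2b^2$, and at most $4F^2/\epsilon_1^2\leq h/16$ coordinates are loaded. By Lemma \ref{lem:code}, each group has fewer than $3h$ listed labels, so at most $L$ are listed in all. The list is independent of the current sample, and Lemma \ref{lem:lists} applies. A solution that is not cheap has more than $\epsilon\nu$ unlisted entries, and each owns more than $d/2$ unloaded coordinates.
\end{proof}

The two plants below share the following features. Each ordinary material is free, with $\nu$ units available per slot. There is no budget and no assembly cost. For each block and each $r$ there is a \emph{pair product}, which uses one unit each of $(r,+)$ and $(r,-)$ and has demand $\nu$ on every slot. The price of any product is the number of ordinary units it uses, plus a \emph{premium}. The premium is zero unless stated otherwise.

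Consider a run of $t$ slots from empty buffers. Let $U$ be the number of available ordinary units that are not bought, and $G$ the number left in stock at the end. Then
\begin{equation}\label{eq:account}
\text{total profit}=\nu M_1t-U-G+\text{total premiums}.
\end{equation}
We bound the premiums with a Lyapunov function $\Phi=\sum_i\varphi(\chi_i)$, summed over all coordinates of all blocks, where $\varphi$ is $1$-Lipschitz and $\varphi(0)=0$. By the three facts above, pair products do not change $\Phi$, purchases lower it by at most $U$ in total, and its final value is at most $G$.

\subsection{A Plant with Fixed Prices}

Add one \emph{token} material, which is free, with $b$ units available per slot. Add two kinds of products.
\begin{itemize}
\item Each solution of each sample has a \emph{main product}. It uses $b$ tokens and one kit $(i,+)$ for each of the $2\nu d$ coordinates $i$ that the solution owns. Its premium is $1$. Its demand is $1$ when that sample is the state, and $0$ otherwise.
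\item Each coordinate $i$ has a \emph{lot product}. It uses $b$ kits $(i,-)$ and has demand $1$ on every slot.
\end{itemize}

\begin{lem}\label{lem:fixed}
If the formula is satisfiable, then $\phi^{DP}(\bv B)\geq\nu M_1+1$. Under the hypotheses of Lemma \ref{lem:loaded}, the expected average profit over any horizon, from empty buffers, is at most $\nu M_1+1/4$.
\end{lem}

\begin{proof}
\emph{Satisfiable case.} Fix a conflict-free choice of labels. It owns exactly one coordinate $i$ in each block. Start with $\nu$ units of every ordinary material and $b$ tokens. On each slot, buy everything available and sell the main product whose solution agrees with the fixed labels.

Suppose that in some block this product uses $j\leq\nu$ kits. Sell $\nu-j$ units of each pair product of the block, and sell the lot product of $i$ if $\chi_i\geq b$ at the start of the slot. By induction, each slot starts with $0\leq\chi_i<b+\nu$, with the materials of kit $(i,+)$ at level $\nu$, and with those of kit $(i,-)$ at level $\nu+\chi_i$. So all these sales are possible and no level exceeds $2b$. By (\ref{eq:account}), the time average profit is $\nu M_1+1$.

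\emph{Unsatisfiable case.} Let $\varphi$ have period $b$, slope $1$ within distance $2\epsilon_1b$ of $b\mathbb Z$, and slope $-\epsilon_2$ elsewhere. Periodicity requires $\epsilon_2=4\epsilon_1/(1-4\epsilon_1)\leq\epsilon/8$. Lot products do not change $\Phi$.

The token buffer allows at most $2F$ main sales per slot. So while the sales of a slot are made, a coordinate moves by at most $2F\nu\leq\epsilon_1b$ modulo $b$. An unloaded coordinate therefore stays where $\varphi$ has slope $1$. By Lemma \ref{lem:loaded}, a main sale that is not cheap raises $\Phi$ by at least
\[
\epsilon\nu d/2-2\nu d\,\epsilon_2\geq\epsilon\nu d/4\geq1.
\]
A cheap sale lowers $\Phi$ by at most $2\nu d$. Let $Y$ be the number of cheap main sales and $Y'$ the number of other main sales. Then $G\geq Y'-2\nu dY-U$. By (\ref{eq:account}), the total profit is at most $\nu M_1t+(2\nu d+1)Y$. Finally, $\expect{Y}\leq2F\eta_0t$, and (\ref{eq:eta0}) gives the claim.
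\end{proof}

\subsection{A Plant with Small Flows}

For part (b) we use no tokens or lots. Put $\Gamma=2\nu d+1$.
\begin{itemize}
\item Each solution has two \emph{main products}, one for each sign. They use one kit $(i,+)$, respectively $(i,-)$, for each coordinate $i$ that the solution owns. Their premium is $\Gamma$.
\item Each kit is also a \emph{step product}, with premium $-1$ and demand $\nu$ on every slot.
\end{itemize}
The menu of a sample has one posting for each of its solutions. This posting creates demand for one unit of one of the two main products of the solution, with the sign chosen by a fair coin. There is also a null posting, which creates no demand for main products. Pair and step products are always on offer. All $\beta_{mk}$ and $\bar A_m(s)$ are at most $\nu$.

\begin{lem}\label{lem:small}
If the formula is satisfiable, then $\phi^{DP}(\bv B)\geq\nu M_1+\Gamma-2\nu d/b$. Under the hypotheses of Lemma \ref{lem:loaded}, the expected average profit over any horizon, from empty buffers, is at most $\nu M_1+\Gamma-4\nu d/b$.
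\end{lem}

\begin{proof}
\emph{Satisfiable case.} Fix a conflict-free choice of labels and start with $\nu$ units of every ordinary material. On each slot, buy everything available, post the solution that agrees with the fixed labels, and sell the main product demanded.

In each block, the owned coordinate $\chi_i$ moves by $\pm j$, where $j\leq\nu$ is the number of times the block's group occurs in the sample. If $\chi_i$ leaves $[-b,b]$, return it to the nearer endpoint with at most $j$ step products. Then sell pair products until the lower of the block's two material levels is zero. Each slot starts with levels $\nu$ and $\nu+|\chi_i|\leq2b$, so these sales are possible.

The main sale raises the mean of $\chi_i^2$ by $\expect{j^2}\leq\nu/V+(\nu/V)^2\leq2\nu/V$. Each step product lowers $\chi_i^2$ by at least $2b$. Since $\chi_i^2$ is bounded, a block uses step products at a time average rate of at most $\nu/(Vb)$. There are $2Vd$ blocks, and (\ref{eq:account}) gives the claim.

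\emph{Unsatisfiable case.} Put $\sigma=2\epsilon_1b$. Let $\varphi(x)=x^2/(2\sigma)$ for $|x|\leq\sigma$, and $\varphi(x)=|x|-\sigma/2$ otherwise. On slot $\tau$, let $X_\tau$ be the change in $\Phi$ that the demanded main product would cause if it were sold first. Under the null posting, set $X_\tau=\Gamma$.

Let $Y$ be the number of step products sold and $Y'$ the number of slots without a main sale. We have $X_\tau\leq\Gamma$ on every slot, and each step product lowers $\Phi$ by at most one. Hence
\[
G\geq\sum_{\tau<t}X_\tau-\Gamma Y'-Y-U.
\]
The premiums total $\Gamma(t-Y')-Y$. By (\ref{eq:account}), the total profit is at most $(\nu M_1+\Gamma)t-\sum_{\tau<t}X_\tau$.

Condition on the inventory and the posting. Since $\varphi$ is convex and the sign is fair, every coordinate makes a non-negative contribution to the mean of $X_\tau$. An unloaded coordinate with multiplicity $j\leq\nu\leq\epsilon_1b$ contributes $j^2/(2\sigma)\geq j/(2\sigma)$. So for a solution that is not cheap, the mean of $X_\tau$ is at least $\epsilon\nu d/(4\sigma)=5\nu d/b$. The null posting also gives at least this much. Therefore $\expect{X_\tau}\geq(1-\eta_0)5\nu d/b\geq4\nu d/b$.
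\end{proof}

\subsection{Completing the Reduction}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
There are at most $(V2^\ell)^{2\nu}$ pairs of a sample and a solution. By (\ref{eq:M}), either plant has size $n=\exp(O(N_1^{3/4}))$ and can be built in time $2^{o(N)}$. Use $\delta=1/4$ for the first plant and $\delta=\nu d/b$ for the second. With $c=c_1+1$, the time (\ref{eq:lowertime}) is
\[
\exp\big(O(N_1/\log^cN_1)+O(N_1^{7/8})\big)=2^{o(N)}.
\]

Suppose a controller has this running time, and suppose $C$ has the property in Lemma \ref{lem:code}. By Lemmas \ref{lem:fixed} and \ref{lem:small}, the controller's expected average profit exceeds a known threshold if the formula is satisfiable and is below it otherwise, in each case by a margin of at least $\delta/2$. The profit of a slot and $1/\delta$ are both bounded by $M^{O(1)}$. So $M^{O(1)}$ independent simulations distinguish the two cases with high probability. This decides 3-SAT in time $2^{o(N)}$, contradicting rETH.
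\end{proof}

\section{Conclusions}

For plants with explicitly listed price options and demand outcomes, buffers that are $F$ times larger allow the finite buffer optimum to be matched with a running time whose exponent is $M/F^2$, up to logarithmic factors. Under rETH this exponent is necessary. In particular, a storage factor of $M^{1/2+a}$ permits polynomial time control, and a factor of $\sqrt M/\log^4M$ does not. The policy is obtained from one semidefinite program and works for any finite stationary Markov model of supply and demand.

Two restrictions remain. Our algorithm lists the joint price options of a slot, and we do not know whether the same tradeoff holds, in time polynomial in $K$, when many products with independent demands are priced at once. Our hard plants have superpolynomially many products, so plants with $K$ polynomial in $M$ might admit faster algorithms.

\section*{Appendix A --- Proof of Lemma \ref{lem:subspace}}

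\begin{proof}
\emph{One material.} Fix $m$, and write $w_{m,j}=w_m(\cdot-j)$. Before normalization, the tent has squared norm $(2W_m^3+W_m)/3$, and its difference from its shift by one has squared norm $2W_m$. By the triangle inequality,
\begin{equation}\label{eq:shift}
\|w_{m,j}-w_{m,j'}\|^2\leq3(j-j')^2/W_m^2.
\end{equation}
Order $\{0,\ldots,2B_m\}$ as $j_0=0,j_1,j_2,\ldots$, each time taking a point farthest from those already taken. Let $\varrho_i$ be the distance from $j_i$ to the earlier points. The $\varrho_i$ are non-increasing, so $j_0,\ldots,j_i$ are pairwise at least $\varrho_i$ apart. Hence $\varrho_i\leq2B_m/i$, and every point is within $2B_m/i$ of one of $j_0,\ldots,j_{i-1}$.

The translates $w_{m,j_0},w_{m,j_1},\ldots$ are linearly independent, because their supports have distinct left endpoints. Let $u_{m,0},u_{m,1},\ldots$ be their Gram--Schmidt orthonormalization. By (\ref{eq:shift}) and $W_m\geq FB_m/4$, for every $j\in\{0,\ldots,2B_m\}$ and $i\geq1$,
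\begin{equation}\label{eq:tail}
\sum_{i'\geq i}\langle w_{m,j},u_{m,i'}\rangle^2\leq\frac{3(2B_m/i)^2}{W_m^2}\leq\frac{192}{F^2i^2}.
\end{equation}

\emph{All materials.} Let $\zeta=\lceil F^a\rceil\leq2F^a$. For $\bv\kappa\in\script Z$, put
\[
u_{\bv\kappa}(\bv q)=\prod_mu_{m,\kappa_m}(q_m),\qquad \operatorname{wt}(\bv\kappa)=\prod_m\max[1,\zeta\kappa_m].
\]
The $u_{\bv\kappa}$ are orthonormal and supported on $\script B$. Let $Z$ be an integer between $\eta^{-2}\exp(768M/F^{2-a})$ and twice this number. Let $\script H$ be the span of the $u_{\bv\kappa}$ with $\operatorname{wt}(\bv\kappa)\leq Z$.

Fix $\bv z\in\script Z$. The squared coefficients $\langle\psi_{\bv z},u_{\bv\kappa}\rangle^2$ form a probability distribution on $\bv\kappa$ with independent coordinates. Summing (\ref{eq:tail}) over $i$ gives $\expect{\kappa_m}\leq384/F^2$. Hence
\[
\expect{\operatorname{wt}(\bv\kappa)}\leq\prod_m\big(1+\zeta\,\expect{\kappa_m}\big)\leq\exp\big(768M/F^{2-a}\big).
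\]
By Markov's inequality, $\|\psi_{\bv z}-\Pi\psi_{\bv z}\|^2=\Pr[\operatorname{wt}(\bv\kappa)>Z]\leq\eta^2$.

Finally, since $2/a\geq2$ and $\zeta^{2/a}\geq F^2$,
\[
\dim\script H\leq\sum_{\bv\kappa}\Big(\frac Z{\operatorname{wt}(\bv\kappa)}\Big)^{2/a}\leq Z^{2/a}\Big(1+\frac1{F^2}\sum_{i\geq1}\frac1{i^2}\Big)^M\leq Z^{2/a}e^{2M/F^2}.\qedhere
\]
\end{proof}

\section*{Appendix B --- Implementation of SPP}

In this appendix, ``polynomial'' means polynomial in $\dim\script H$, $n$, $F$, and $1/\delta$.

\emph{The basis.} Each $u_{m,i}$ is a vector with at most $FB_m$ entries. The Gram--Schmidt step can be done exactly on the integer tents, apart from one square root per vector. The index set $\{\bv\kappa:\operatorname{wt}(\bv\kappa)\leq Z\}$ is closed under decreasing a coordinate, so it can be listed in polynomial time.

\emph{The program.} The operators in $E_1$ act on the span of the basis vectors $u_{\bv\kappa}$ of $\script H$ and their translates $U_eu_{\bv\kappa}$. There are polynomially many of these vectors. The inner product of any two is a product of $M$ one-dimensional sums. A square root of their Gram matrix gives coordinates in which $\Psi$ and a supergradient of $\Psi$ can be computed.

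The function $\Psi$ is concave with a polynomial Lipschitz constant. The feasible set has diameter at most $2J$, and projection onto it requires only an eigenvalue decomposition. The projected supergradient method therefore reaches accuracy $\delta/4$ in polynomial time.

\emph{The decisions.} In the basis of $\script H$,
\[
f_e(\bv q)=\sum_{\bv\kappa,\bv\kappa'}\rho_e(\bv\kappa,\bv\kappa')\prod_{m=1}^Mu_{m,\kappa_m}(q_m)\,u_{m,\kappa_m'}(q_m),
\]
which can be evaluated in polynomial time. Summing over $q_m$ replaces the $m$th factor by the indicator of $\kappa_m=\kappa'_m$. So all marginals are available, and the reset can draw $\bv q$ one coordinate at a time.

\emph{Precision.} The proof of Lemma \ref{lem:virtual} uses only $\ell^1$ bounds on the functions $f_e$ and on the distribution after a reset. Since $\log|\script B|$ is polynomial, working with polynomially many bits makes the additional $\ell^1$ errors exponentially small. They cost less than $\delta/4$ in profit. Lemma \ref{lem:track} uses only integer comparisons and is unaffected.

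\section*{Appendix C --- Proofs of Lemmas \ref{lem:groups}, \ref{lem:lists}, and \ref{lem:code}}

\begin{proof}[Proof of Lemma \ref{lem:groups}]
We use Dinur's quasi-linear PCP theorem \cite{dinur}, with the standard reduction to bounded degree and the clause--variable construction, in the following form. There are constants $g_0>0$, $c_0$, $c_1$ and a polynomial time map from a 3-CNF formula with $N$ clauses to a bipartite graph with one constraint on each edge. The graph has $N_1$ edges, where $N\leq N_1\leq N\log^{c_1}N$. It has no isolated vertices, and its degrees and alphabet size are at most $c_0$. If the formula is satisfiable, some assignment to the vertices satisfies all edges. If not, every assignment violates at least $g_0N_1$ edges.

Put $V_0=\lceil\sqrt{N_1}\rceil$. Split the left vertices into $V_0$ groups of size at most $V_0$. A right vertex shares an adjacent left group with at most $c_0^2V_0$ other right vertices. Greedy coloring therefore splits the right vertices into $V=c_0^2V_0+1$ groups, so that no two vertices of a right group are adjacent to the same left group. Each right group has at most $V_0$ vertices, and at most $c_0$ edges join any two groups. Add empty left groups until there are $V$.

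A label is an assignment to the vertices of a group, and two labels conflict if they violate an edge. We may take $\ell=\lceil V_0\log_2c_0\rceil$. An assignment that violates $g_0N_1$ edges has at least $g_0N_1/c_0$ conflicting pairs. This is at least $gV^2$ for a constant $g>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lists}]
Let $r=\lceil\epsilon^{-1}\ln(2L)\rceil$. A \emph{key} is a sequence of $r$ listed right labels, so there are at most $L^r$ keys.

Fix a key. For a left group $u$, let $\lambda(u)$ be the first listed label of $u$ that conflicts with no label of the key, if there is one. Let $\mu(u)$ be $1$ if there is none, and $0$ otherwise. For a right label $\lambda'$, consider the fraction of left groups $u$ for which $\lambda(u)$ exists and conflicts with $\lambda'$. For a right group $u'$, let $\mu'(u')$ be the minimum of this fraction over all labels of $u'$.

Give each left group the label $\lambda(u)$, or an arbitrary label if $\lambda(u)$ does not exist. Give each right group its minimizing label. The fraction of conflicting pairs is at most $\expect{\mu(u)+\mu'(u')}$ for uniform $u,u'$. By Lemma \ref{lem:groups}, this mean is at least $g$.

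Let the sample be $u_1,\ldots,u_\nu,u'_1,\ldots,u_\nu'$. The variables $\mu(u_i)+\mu'(u_i')$ are independent and lie in $[0,2]$. By Hoeffding's inequality, the event
\begin{equation}\label{eq:badkey}
\sum_{i=1}^\nu\big(\mu(u_i)+\mu'(u_i')\big)\leq g\nu/2
\end{equation}
has probability at most $e^{-g^2\nu/8}$. By a union bound, it now suffices to show that a sample with a cheap solution satisfies (\ref{eq:badkey}) for some key.

Let $\lambda_1,\ldots,\lambda_\nu,\lambda_1',\ldots,\lambda'_\nu$ be a cheap solution. Let $I$ be the nonempty set of indices $j$ for which $\lambda_j'$ is listed. Form a key by drawing $r$ independent uniform indices from $I$ and taking their labels $\lambda'_j$. Suppose a listed left label conflicts with $\lambda'_j$ for more than $\epsilon|I|$ indices $j\in I$. It avoids conflict with the key with probability at most $(1-\epsilon)^r\leq1/(2L)$. So for some key, no such label avoids conflict. Fix that key.

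Every existing $\lambda(u)$ then conflicts with $\lambda_j'$ for at most $\epsilon\nu$ indices $j\in I$. Averaging over $u$ gives $\sum_{j\in I}\mu'(u_j')\leq\epsilon\nu$. Also $\mu(u_i)=0$ whenever $\lambda_i$ is listed, because $\lambda_i$ conflicts with none of the $\lambda'_j$. The unlisted entries contribute at most $\epsilon\nu$ more. So the sum in (\ref{eq:badkey}) is at most $2\epsilon\nu=g\nu/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:code}]
For fixed sets $I_j$, a fixed word meets the condition with probability at most $2^d16^{-d/2}=2^{-d}$, independently of the other words. There are at most $2^{hd}$ choices of the sets and at most $2^{3h\ell}$ choices of $3h$ distinct words. The failure probability is at most $2^{hd+3h\ell-3hd}=2^{-h\ell}$.
\end{proof}

\end{document}
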